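# On the distance from least squares needed for exact sign recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares with an $\ell_1$ penalty recovers the signs of a sparse vector only under a separability condition on the $(n,m)$ matrix $A$. We ask how much the quadratic term must be deformed for a single convex loss $f$, depending on $A$ and $k$, to recover the signs of all $k$-sparse vectors whose non-zero components are large enough. The deformation is measured by the Lipschitz constant of $\nabla f-\mathrm{id}$.

For matrices with a small restricted isometry constant, we bound the least deformation from above and below. For Gaussian matrices the bounds meet when $k$, $m/k$ and $n/(k\log(m/k))$ tend to infinity. If moreover $n=o(k^2\log(m/k))$, the least deformation is asymptotic to $2\sqrt{k\log(m/k)/n}$. It thus tends to zero in a range where least squares itself fails. At the price of large absolute constants, in the deformation and in the isometry assumption, the loss can be made explicit, computable in polynomial time and robust to noise.

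*Index terms*—Basis pursuit, irrepresentable condition, Lasso, restricted isometry, sign recovery, Whitney extension.

## 1 Introduction

Let $A$ be a real $(n,m)$ matrix with columns $a_j$, and let $b=Ax_o$, where $x_o$ has at most $k$ non-zero components. Write $s$ for the sign vector of $x_o$ and $S$ for its support. Fuchs [1] compares the linear program (LP), which minimizes $\|x\|_1$ subject to $Ax=b$, with the quadratic program

$$\min_x\ \tfrac12\|b-Ax\|^2+h\|x\|_1,\qquad h>0. \tag{QP}$$

Suppose that $A_S$ has full column rank. Then (LP) recovers $x_o$ if *some* solution $d$ of $A_S^Td=s_S$ satisfies $|a_j^Td|<1$ for all $j\notin S$. The optimum of (QP) has the signs of $x_o$ for small $h$ if the solution *of least Euclidean norm* does so. This second requirement is Fuchs's separability condition, also called the irrepresentable condition, and it is essentially necessary [2].

The two conditions are far apart when one wants to recover every $k$-sparse vector. With a Gaussian matrix, (LP) needs on the order of $k\log(m/k)$ rows [3, 4]. For (QP), about $2k\log m$ rows suffice for one vector fixed in advance [5], but the number needed for all vectors is quadratic in $k$. See [6] for a recent discussion.

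The Euclidean norm enters the separability condition because the first term of (QP) is quadratic. This suggests the following question: *how far from the quadratic must that term be moved to close the gap?*

We denote the least such deformation by $\varepsilon_k(A)$; the definition is in Section 2. Theorems 1 and 2 bound it for every matrix whose restricted isometry constant $\delta_{3k}$ is small enough. In particular, $\varepsilon_k(A)\le C\delta_{3k}$ for these matrices. For Gaussian matrices, when $k$, $m/k$ and $n/(k\log(m/k))$ tend to infinity, we obtain (Theorem 3)

$$\varepsilon_k(A)=\sqrt{2k}\,M\left[\Big(1-\frac1{kM}\Big)_++o(1)\right],\qquad M=\sqrt{\frac{2\log(m/k)}{n}}. \tag{1}$$

The quadratic number of rows is therefore a fragile property of least squares. It disappears under a perturbation that changes the Hessian by $o(1)$, uniformly on $\mathbb R^n$. Theorem 4 gives a computable loss that tolerates noise and whose deformation has the order $\sqrt k\,M$ in this setting.

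Known ways around the separability condition include thresholding the optimum [7], using a non-convex penalty [8, 9], and preconditioning [10], which replaces one quadratic by another. Analyses of general smooth losses assume the separability condition in the metric given by a Hessian of the loss [11, 12]. The closest work is that of Degraux, Peyré, Fadili and Jacques [13]. They show that measuring the residual in another $\ell_p$ norm selects another vector $d$, and in their experiments $p=2$ gives the most stable support. We know of no earlier bounds on the size of the deformation that is needed.

Our upper bound uses two earlier ideas. Candès and Tao [3] observed that, under restricted isometry, the large correlations lie in a small exceptional set and can be corrected. We arrange for the corrections of all sign patterns to be gradients of one function, which we obtain from an extension theorem of Wells [14].

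## 2 The criterion

A *loss* is a differentiable convex function $f$ on $\mathbb R^n$ with $\nabla f(0)=0$. Its *distortion* $\varepsilon(f)$ is the least $\varepsilon$ such that

$$\|\nabla f(r)-\nabla f(r')-(r-r')\|\le\varepsilon\|r-r'\|\qquad\text{for all } r,r'.$$

Here and below, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. For a twice differentiable loss, the inequality says that the Hessian lies everywhere between $(1-\varepsilon)I$ and $(1+\varepsilon)I$.

We consider the criterion

$$\min_x\ h^2f\Big(\frac{b-Ax}{h}\Big)+h\|x\|_1 . \tag{P}$$

It reduces to (QP) when $f=\frac12\|\cdot\|^2$. The scaling by $h$ leaves the distortion unchanged. Dividing $b$ and $x$ by $h$, we take $h=1$ in all proofs.

We call $f$ *exact of order $k$* if there is a level $L$ with the following property. Whenever $x_o$ has at most $k$ non-zero components, all of modulus at least $Lh$, the criterion (P) with $b=Ax_o$ has a unique optimum $x^*$, and $\operatorname{sign}(x^*)=\operatorname{sign}(x_o)$. The quantity we study is

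$$\varepsilon_k(A)=\inf\{\varepsilon(f): f\text{ is exact of order }k\}.$$

It is zero if the separability condition holds for all sign patterns of size at most $k$.

Put $G=A^TA$ and $H=G-I$. We use the restricted isometry and orthogonality constants of [3] and the cumulative coherence of [15]:

$$\delta_p=\max_{|U|\le p}\|H_{UU}\|,\qquad 
\theta_{l,p}=\max_{\substack{|V|\le l,\ |V'|\le p\\ V\cap V'=\emptyset}}\|H_{VV'}\|,\qquad 
\mu(p)=\max_{\substack{|S|\le p\\ j\notin S}}\ \sum_{i\in S}|H_{ji}|.$$

Thus $\|(Hz)_U\|\le\delta_p\|z\|$ whenever $|U\cup\operatorname{supp}z|\le p$.

Scalar functions act on vectors componentwise, and $\odot$ is the componentwise product. Soft thresholding is written $\mathcal T_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$. It satisfies

$$|\mathcal T_\tau(z)-\mathcal T_{\tau'}(z')|\le|z-z'|+|\tau-\tau'|. \tag{2}$$

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

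## 3 Optimality conditions for (P)

The conditions of [1] carry over, with the residual replaced by the gradient of the loss.

**Lemma 1:** Let $x^*$ have sign vector $s$, support $S$ and residual $r=b-Ax^*$. It is an optimum of (P) with $h=1$ if and only if

$$a_j^T\nabla f(r)=s_j\quad(j\in S),\qquad |a_j^T\nabla f(r)|\le1\quad(j\notin S). \tag{3}$$

It is the unique optimum if, in addition, these inequalities are strict, $\varepsilon(f)<1$ and $A_S$ has full column rank.

*Proof:* Condition (3) says that zero is a sub-gradient of the criterion. If $\varepsilon(f)<1$, then $f$ is strictly convex, so all optima have the same residual. The strict inequalities force their supports into $S$, and the rank condition gives uniqueness. □

## 4 A lower bound on the distortion

The bound comes from two sign patterns that push the same column in opposite directions.

**Theorem 1:** If $m>2k$ and $\delta_{2k+1}\le\delta\le1/10$, then

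$$\varepsilon_k(A)\ \ge\ \frac{\mu(2k)-2}{\sqrt{2k}}-8\delta^2 .$$

*Proof:* Let $f$ be exact of order $k$, with distortion $\varepsilon$. Since $\mu(2k)\le\delta\sqrt{2k}$, we may assume $\varepsilon\le\delta$.

Choose an index $j$ and $2k$ other indices that attain $\mu(2k)$. Split the latter into two sets $S,S'$ of size $k$. Choose sign vectors $s,s'$ with these supports such that $(H(s-s'))_j=\mu(2k)$.

By exactness, (3) holds for $s$ at a residual $r=Ax$ with $x$ supported in $S$. Write $\nabla f(r)=r+p$, so that $\|p\|\le\varepsilon\|r\|$. The equalities in (3) read

$$x_S-s_S=-(Hx)_S-A_S^Tp.$$

Hence $\|x-s\|\le(2\delta+\delta^2)\|x\|$, which gives $\|x-s\|\le3\delta\sqrt k$. Define $r',x',p'$ in the same way for $s'$. The supports being disjoint, $x-x'$ is within $3\delta\sqrt{2k}$ of $s-s'$. Therefore

$$a_j^T(r-r')\ge\mu(2k)-3\delta^2\sqrt{2k}$$

and

$$|a_j^T(p-p')|\le\varepsilon(1+\delta)(1+3\delta)\sqrt{2k}\le(\varepsilon+5\delta^2)\sqrt{2k}.$$

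The inequalities in (3) give $a_j^T(r+p-r'-p')\le2$. Combining the three estimates proves the theorem. □

## 5 An upper bound on the distortion

We use the following theorem of Wells [14]. Given finitely many points $r_i\in\mathbb R^n$, values $\psi_i$, vectors $p_i$ and a number $\varepsilon>0$, suppose that for all $i,j$

$$\psi_j-\psi_i-\tfrac12(p_i+p_j)^T(r_j-r_i)\le\frac\varepsilon4\|r_j-r_i\|^2-\frac1{4\varepsilon}\|p_j-p_i\|^2 .$$

Then there is a function $\psi$ on $\mathbb R^n$ with $\varepsilon$-Lipschitz gradient such that $\psi(r_i)=\psi_i$ and $\nabla\psi(r_i)=p_i$. In particular, one may take $\varepsilon=\beta+4\gamma$ if, for all $i,j$,

$$\|p_j-p_i\|\le\beta\|r_j-r_i\|,\qquad 
\big|\psi_j-\psi_i-\tfrac12(p_i+p_j)^T(r_j-r_i)\big|\le\gamma\|r_j-r_i\|^2. \tag{4}$$

**Theorem 2:** There are absolute constants $c_0,C>0$ with the following property. Suppose that $\delta_{3k}\le\delta$, where $0<\delta\le c_0$, and put

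$$\eta=\delta^{1/4},\qquad l=\lceil\eta k\rceil,\qquad 
\alpha=\Big(1-\frac{1-4\eta}{\mu(k)+2\delta^2\sqrt k}\Big)_+ .$$

Then there is a loss $f$, exact of order $k$ with level $L=2$, such that

$$\varepsilon(f)\le\alpha\,\theta_{l,2k}+C(\delta_l+\delta\eta).$$

In particular, $\varepsilon_k(A)$ is at most an absolute constant times $\delta$.

*Proof:* We take $c_0$ small enough for the numerical inequalities below to hold.

For each sign pattern we prescribe a residual, together with the value and gradient of $f-\frac12\|\cdot\|^2$ at that residual. At a residual $Ax$, the unwanted correlations are $Hx$. To reach the right constant we reduce only the large ones, and only by about the fraction $\alpha$.

*Step 1: A potential for the large correlations.* Choose an odd $C^2$ function $\kappa$ such that

- $\kappa'=1$ on $[-\eta,\eta]$ and $\kappa'=1-\alpha$ outside $[-2\eta,2\eta]$;
- $1-\alpha\le\kappa'\le1$ and $|\kappa''|\le2/\eta$ everywhere.

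Then $|\kappa(z)|\le|z|$ and $|\kappa(z)|\le(1-\alpha)|z|+2\eta$.

Let $x$ be supported in a set $U$ with $|U|\le2k$, and let $\|x\|_\infty\le2$. Define $y=y(x)$ by

$$y=x\odot\kappa'(Hy). \tag{5}$$

On vectors supported in $U$, the right side is a contraction of ratio $4\delta/\eta=4\eta^3\le1/2$. So $y$ exists, is unique, and satisfies $|y|\le|x|$. For fixed $U$ it is 2-Lipschitz in $x$, and it is $C^1$ by the implicit function theorem. Put

$$Q(x)=\tfrac12x^THx-x^T\kappa(Hy)+\tfrac12y^THy,\qquad q(x)=Hx-\kappa(Hy).$$

Let $T(x)=\{j:|(Hy)_j|>\eta\}$. Any subset $T'$ of $T(x)$ with at most $k$ elements satisfies $\eta^2|T'|\le\delta^2\|y\|^2\le8\delta^2k$. Hence

$$|T(x)|\le8\eta^6k. \tag{6}$$

Now let $x$ move along a segment of such vectors, with $U$ fixed and velocity $\Delta$. By (5), the terms in $\dot y$ cancel in the derivative of $Q$, so

$$\dot Q=\Delta^Tq. \tag{7}$$

Put $D=\operatorname{diag}\kappa'(Hy)$ and $N=H-DHD$. Differentiating (5) gives $\|\dot y-D\Delta\|\le4\eta^3\|\dot y\|\le8\eta^3\|\Delta\|$. Since $\dot q=H\Delta-DH\dot y$, we obtain

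$$\|(\dot q-N\Delta)_W\|\le8\delta\eta^3\|\Delta\|\qquad\text{if }W\supset U,\ |W|\le3k. \tag{8}$$

*Step 2: The residuals.* Let $s\in\{0,\pm1\}^m$ have support $S$, with $|S|\le k$. Consider the vectors $x$ supported in $S$ such that

$$\|x-s\|_\infty\le1-\eta,\qquad\|x-s\|\le2\delta\sqrt k. \tag{9}$$

For these vectors, $\|\kappa(Hy)_S\|\le\delta\|x\|\le2\delta\sqrt k$. Also, for every $j$,

$$|(Hy)_j|\le\sum_{i\in S}|H_{ji}||x_i|\le\mu(k)+\delta+2\delta^2\sqrt k.$$

The choice of $\alpha$ therefore gives

$$\|\kappa(Hy)\|_\infty\le1-4\eta+\delta+2\eta\le1-\eta. \tag{10}$$

Thus $x\mapsto s-\mathbf 1_S\odot\kappa(Hy(x))$ maps the set (9) into itself. It is a contraction of ratio $2\delta$. Call its fixed point $x_s$.

*Step 3: The gradients.* Evaluate $y,q,T$ at $x=x_s$. Put $\tau_j=0$ on $S$ and $\tau_j=\delta\eta^2$ elsewhere. We claim that there is a vector $w=w_s$ with

$$w=\mathcal T_\tau(q-Hw),\qquad|\operatorname{supp}w\setminus S|\le50\eta^2k. \tag{11}$$

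Minimize $\frac12\|Aw\|^2-q^Tw+\sum_j\tau_j|w_j|$ over the vectors with at most $k$ non-zero components outside $S\cup T$. A minimizer exists because $\delta_{3k}<1$. Let $R$ be its support outside $S\cup T$.

Each component in $Z=S\cup T\cup R$ can be varied freely, so the equation in (11) holds on $Z$. Since $\|q_Z\|\le4\delta\sqrt k$, it follows that $\|w\|\le5\delta\sqrt k$.

The vector $x-y$ is supported in $T$ and has components of modulus at most 2. By (6), $\|x-y\|\le6\eta^3\sqrt k$. Outside $T$ we have $q=H(x-y)$, so the equation on $R$ gives

$$\delta\eta^2\sqrt{|R|}\le\|(H(x-y-w))_R\|\le7\delta\eta^3\sqrt k .$$

Thus $|R|\le49\eta^2k<k$. Any further component can then be varied too, so the equation holds everywhere. This proves (11).

By (11), the vector $\zeta=Gw-q$ vanishes on $S$ and satisfies $\|\zeta\|_\infty\le\delta\eta^2$. We prescribe

$$r_s=Ax_s,\qquad\psi_s=-Q(x_s),\qquad p_s=-Aw_s,$$

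all three being zero for $s=0$. Then

$$A^T(r_s+p_s)=x_s+\kappa(Hy)-\zeta. \tag{12}$$

This vector equals $s$ on $S$. By (10), its other components have modulus less than 1.

*Step 4: Comparison of two patterns.* Let $s\ne s'$, and mark with a prime the objects attached to $s'$. Put

$$\Delta=x_{s'}-x_s,\quad J=\{j:s_j\ne s'_j\},\quad U=S\cup S',\quad W=U\cup\operatorname{supp}w\cup\operatorname{supp}w'.$$

Then $|W|\le3k$. From (9) and the fixed point equation of Step 2,

$$|\Delta_j|\ge\eta\quad(j\in J),\qquad\|\Delta_{J^c}\|\le\delta\|y-y'\|\le2\delta\|\Delta\|. \tag{13}$$

Fix a point $x$ of the segment from $x_s$ to $x_{s'}$. Split $W$ into

$$V=(W\setminus U)\cup(W\cap T(x)),\qquad V'=W\setminus V.$$

By (6) and (11), $|V|\le l$. Also $|V'|\le2k$, and $D$ is the identity on $V'$. The blocks of the symmetric matrix $N$ therefore satisfy

$$N_{V'V'}=0,\qquad\|N_{VV'}\|=\|(I-D)_{VV}H_{VV'}\|\le\alpha\theta_{l,2k},\qquad\|N_{VV}\|\le2\delta_l .$$

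Hence $\|N_{WW}\|\le\alpha\theta_{l,2k}+2\delta_l$. By (2) and (11),

$$\|w-w'\|\le\|(q-q')_W\|+\delta\|w-w'\|+\delta\eta^2\sqrt{|J|}.$$

Integrating (8) along the segment and using (13), we get

$$(1-\delta)\|w-w'\|\le(\alpha\theta_{l,2k}+2\delta_l+C\delta\eta)\|\Delta\|. \tag{14}$$

The quadratic form of $N$ in the direction $\Delta$ obeys a better bound:

$$|\Delta^TN\Delta|\le(2\delta_l+C\delta\eta)\|\Delta\|^2. \tag{15}$$

If $|J|\le l$, this follows from (13), since $\|N_{JJ}\|\le2\delta_l$ and $\|N_{UU}\|\le2\delta$. If $|J|>l$, then $\|\Delta\|^2\ge\eta^3k$ by (13), so

$$\|\Delta-D\Delta\|^2\le16|T(x)|\le128\eta^3\|\Delta\|^2.$$

In that case (15) follows from the identity $\Delta^TN\Delta=(\Delta-D\Delta)^TH(\Delta+D\Delta)$.

By (7) and an integration by parts,

$$Q(x_{s'})-Q(x_s)-\tfrac12(q+q')^T\Delta=\int_0^1(\tfrac12-t)\,\Delta^T\dot q\,dt.$$

Only indices in $J$ contribute to $\zeta^T\Delta$ and $\zeta'^T\Delta$. By (13), each of these products has modulus at most $\delta\eta^2\|\Delta_J\|_1\le\delta\eta\|\Delta\|^2$. With (8) and (15), this yields

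$$\big|\psi_{s'}-\psi_s-\tfrac12(p_s+p_{s'})^T(r_{s'}-r_s)\big|\le C(\delta_l+\delta\eta)\|\Delta\|^2. \tag{16}$$

*Step 5: Extension.* We have $\|r_{s'}-r_s\|\ge\sqrt{1-\delta}\,\|\Delta\|$ and $\|p_{s'}-p_s\|\le\sqrt{1+\delta}\,\|w-w'\|$. Since $\theta_{l,2k}\le\delta$, estimates (14) and (16) give (4) with

$$\beta=\alpha\theta_{l,2k}+C(\delta_l+\delta\eta),\qquad\gamma=C(\delta_l+\delta\eta).$$

Let $\psi$ be the function supplied by Wells's theorem, and put $f=\frac12\|\cdot\|^2+\psi$. It has the stated distortion, which is less than 1, so it is convex. The pattern $s=0$ gives $\nabla f(0)=0$.

Suppose that $x_o$ has sign vector $s$ and that its non-zero components have modulus at least 2. Then $x^*=x_o-x_s$ has sign vector $s$ and residual $r_s$. By (12) and Lemma 1, it is the unique optimum. □

## 6 Special case of Gaussian matrices

**Theorem 3:** Let $A$ have independent $N(0,1/n)$ entries. Suppose that $k\to\infty$, $m/k\to\infty$ and $k\log(m/k)/n\to0$. With $M=\sqrt{2\log(m/k)/n}$,

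$$\frac{\varepsilon_k(A)}{\sqrt{2k}\,M}-\Big(1-\frac1{kM}\Big)_+\longrightarrow0\qquad\text{in probability.}$$

*Proof:* All the estimates below hold with probability tending to one.

We use the standard bound $\delta_p\le C\sqrt{p\log(em/p)/n}$, valid with probability at least $1-2(em/p)^{-p}$ when the right side is less than 1 [4, Ch. 9]. It allows us to take $\delta=C\sqrt k\,M\to0$ in Theorems 1 and 2. Then $l=o(k)$, so $l\log(em/l)=o(k\log(m/k))$ and $\delta_l=o(\sqrt k\,M)$.

Let $p$ be $k$ or $2k$, and fix disjoint sets $V,V'$ of sizes $l,p$. Projecting $A_{V'}$ onto the range of $A_V$ gives

$$\|A_V^TA_{V'}\|\le\|A_V\|\,\|\Gamma\|/\sqrt n,$$

where $\Gamma$ is a standard Gaussian $(l,p)$ matrix. The probability that $\|\Gamma\|>\sqrt l+\sqrt p+t$ is at most $e^{-t^2/2}$ [4, Ch. 9]. Take

$$\frac{t^2}2=\log\binom ml+\log\binom mp+k=(1+o(1))\,p\log(m/k).$$

A union bound, together with $\|A_V\|^2\le1+\delta$, gives

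$$\theta_{l,p}\le(1+o(1))\sqrt p\,M,\qquad\mu(p)\le\sqrt p\,\theta_{l,p}\le(1+o(1))\,pM.$$

As $\delta^2\sqrt k=o(kM)$, we get $\alpha\le(1-1/(kM))_++o(1)$. Theorem 2 now gives the upper estimate.

For the lower estimate, fix $0<\lambda<1$ and condition on $a_1$. The number of indices $i>1$ with $|a_1^Ta_i|\ge\lambda M\|a_1\|$ is binomial, with mean $(m-1)(k/m)^{\lambda^2+o(1)}$. The ratio of this mean to $k$ tends to infinity, so there are at least $2k$ such indices. Since $\|a_1\|\to1$ and $\lambda$ is arbitrary, $\mu(2k)\ge(2-o(1))kM$. Theorem 1 and the inequality $\varepsilon_k(A)\ge0$ complete the proof. □

**Corollary:** If in addition $n=o(k^2\log(m/k))$, then, with probability tending to one, (QP) is not exact of order $k$, while

$$\varepsilon_k(A)=(2+o(1))\sqrt{k\log(m/k)/n}\ \longrightarrow\ 0 .$$

**Remark:** Setting the leading term of (1) equal to $\varepsilon>0$ and solving for $n$ gives

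$$n=\frac{4k\log(m/k)}{\big(\varepsilon+\sqrt{2/k}\,\big)^2}.$$

The quadratic dependence on $k$ thus begins to give way at distortions of order $k^{-1/2}$.

## 7 A computable loss in the presence of noise

The loss of Theorem 2 interpolates exponentially many data. We now give up the sharp constant in exchange for an explicit loss. The contraction argument is in the spirit of the analysis of iterative thresholding in [16].

**Theorem 4:** There are absolute constants $c_1,c,C>0$ with the following property. Let $K=10^6k$ and suppose that $\delta_{4K}\le\delta$, where $0<\delta\le c_1$. There is an explicit loss $f$, depending only on $A$, $k$ and $\delta$, such that:

1) $\varepsilon(f)\le C\delta$.

2) The values $f(r)$ and $\nabla f(r)$ are obtained from one instance of (QP) and one contraction of ratio $1/2$, each step of which costs $O(mn)$ operations.

3) Let $b=Ax_o+e$, where $x_o$ has sign vector $s$ and support $S$, with $|S|\le k$ and $\min_{j\in S}|x_{o,j}|\ge2h$. If $\|e\|\le ch$, then (P) has a unique optimum $x^*$, its sign vector is $s$, and

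$$x_S^*=A_S^+b-h\,s_S,$$

where $A_S^+$ is the pseudo-inverse of $A_S$. If instead $x_o$ is fixed and $e\sim N(0,\sigma^2I)$, the same conclusion holds with probability at least $1-8m\exp(-ch^2/\sigma^2)$.

*Proof:* Take $c_1\le1/20$. Put $B=H/\delta$ and $\Lambda=2000$. Let $[z]$ be the Euclidean norm of the $2K$ components of $z$ of largest modulus. For every $r$ and every $2K$-sparse $z$,

$$[A^Tr]\le2\|r\|,\qquad[Bz]\le\|z\|,\qquad[Gz]\le2\|z\|.$$

*Step 1: A contraction.* Let $\rho(t)=\operatorname{sign}(t)\min\{1,2(|t|-\frac14)_+\}$. Let $\phi$ be the odd function with $\phi'(t)=\min\{1,(2-|t|/10)_+\}$, so that $|\phi|\le15$. For $r\in\mathbb R^n$ and a triple $\xi=(y,u,v)$ of vectors in $\mathbb R^m$, put

$$g=A^T(r-Ay),\qquad\omega=|u|-|v|,\qquad\tau=1-y^2\odot\phi'(\omega),$$

$$F=G(u+v)-2By+B(u-v)+2y\odot\phi(\omega).$$

Consider the map

$$\xi\mapsto\Big(\rho(A^Tr-Hy-F/\Lambda),\ \ \mathcal T_\tau(By-g-Hu),\ \ \mathcal T_\tau(By+g-Hv)\Big). \tag{17}$$

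Give triples the norm $\max\{\|y\|,\|u\|/20,\|v\|/20\}$. Let $X$ be the closed set of triples of norm at most $\sqrt K/20$ such that $\|y\|_\infty\le1$, $y$ is $K/2$-sparse, and $u,v$ are $K$-sparse. Let $\Omega$ be the open convex set $\{r:[A^Tr]<\sqrt K/80\}$.

Take two triples of $X$ at distance $d$, and two residuals with $[A^T(r-r')]=a$. Measured in $[\cdot]$:

- $\omega$ changes by at most $40d$, and $\tau$ by at most $6d$;
- $F$ changes by at most $(80+2+40+110)d=232d$;
- the argument of $\rho$ changes by at most $d/4+a$;
- each argument of $\mathcal T_\tau$ changes by at most $4d+a$.

Let $r\in\Omega$ and $\xi\in X$, and compare with $r'=0$, $\xi'=0$. The argument of $\rho$ has $[\cdot]\le\sqrt K/40$, so at most $K/100$ of its components exceed $1/4$ in modulus. Each argument of $\mathcal T_\tau$ has $[\cdot]\le\sqrt K/4$, so at most $K/16$ of its components exceed 1. Since $\tau=1$ off the support of $y$, the map (17) sends $X$ into itself.

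For $r,r'\in\Omega$, the same estimates and (2) show that the two images are at distance at most $d/2+2a$. Hence (17) has a unique fixed point $\xi(r)\in X$. It is 8-Lipschitz in $r$, and $\xi(0)=0$.

*Step 2: The loss.* For $r\in\Omega$, let $\psi(r)$ be the value at $\xi(r)$ of

$$\begin{aligned}\mathcal L={}&\Lambda\Big(\tfrac12\|Ay\|^2-r^TAy+\tfrac14\sum_j(|y_j|-y_j^2)\Big)+(u-v-y)^TBy-(u+v)^Tg\\
&-\tfrac12\|Au\|^2+\tfrac12\|Av\|^2-\sum_j\big(\omega_j-y_j^2\phi(\omega_j)\big).\end{aligned}$$

At non-zero components, the partial derivatives of $\mathcal L$ in $y$, $u$ and $v$ are given respectively by

$$\Lambda\big(\tfrac14\operatorname{sign}y-\tfrac12y-g\big)+F,\qquad By-g-Gu-\tau\odot\operatorname{sign}u,\qquad -By-g+Gv+\tau\odot\operatorname{sign}v .$$

At the fixed point they vanish wherever $0<|y_j|<1$, $u_j\ne0$ and $v_j\ne0$, respectively.

Now let $r$ move along a segment. A Lipschitz function has zero derivative almost everywhere on each of its level sets. So the remaining components, and their absolute values, contribute nothing to the chain rule almost everywhere. Only the explicit dependence on $r$ survives, and

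$$\nabla\psi(r)=-A(\Lambda y+u+v).$$

On $\Omega$ this gradient is $C$-Lipschitz. The definition of $X$ gives $\|\nabla\psi\|\le C\sqrt k$ and $|\psi|\le Ck$.

Let $P=\{z:\|A^Tz\|_\infty\le1/400\}$, and let $P_1$ be the set of points within $2\sqrt k$ of $P$. Put

$$\chi(r)=\big(1-\operatorname{dist}(r,P_1)^2/k\big)_+^2 .$$

Since $P_1$ is convex, $\|\nabla\chi\|\le C/\sqrt k$ and $\nabla\chi$ is $C/k$-Lipschitz. On the support of $\chi$,

$$[A^Tr]\le6\sqrt k+\sqrt{2K}/400<\sqrt K/80.$$

Thus $\chi\psi$, extended by zero, has a $C$-Lipschitz gradient on $\mathbb R^n$. Define

$$f(r)=\tfrac12\|r\|^2+\tfrac\delta2\Big(\tfrac\Lambda2\|r\|^2+\chi(r)\psi(r)\Big).$$

Then $\nabla f(0)=0$ and $\varepsilon(f)\le C\delta<1$ for small $c_1$. This proves 1). The projection of $r$ onto $P$ is the residual of (QP) with data $r$ and $h=1/400$. It determines $\chi$ and $\nabla\chi$, which proves 2).

*Step 3: Recovery.* For $z\in P$ put $r=As+z$. This point lies in $P_1$, where $\chi=1$ and $\nabla\chi=0$.

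Hold $y=s$ fixed, so that $g=A^Tz$. By Step 1, the last two components of (17) have a unique fixed point $(u(z),v(z))$ with $(s,u,v)\in X$, and both vectors are 4-Lipschitz in $z$. Replacing $z$ by $-z$ exchanges them.

Every component of $A^Tz$, of $u-v$ and of $B(u-v)$ is therefore an odd 8-Lipschitz function on $P$. Extend the latter two families to $\mathbb R^n$ with the same Lipschitz constant, and take odd parts. Now set $z=(I-A_SA_S^+)e$. Together with the components of $A_S^+e$, we have at most $4m$ odd 8-Lipschitz functions of $e$.

Suppose that all of them have modulus at most $1/400$. This is true if $\|e\|\le1/3200$. For Gaussian noise it is true with the stated probability, by concentration for Lipschitz functions [4, Ch. 8], because odd functions have mean zero.

Then $z\in P$ and $\|\omega\|_\infty\le1$, so $\tau$ equals 0 on $S$ and 1 elsewhere. Adding the equations for $u$ and $v$ shows that

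$$\zeta=2Bs-G(u+v)$$

vanishes on $S$ and satisfies $\|\zeta\|_\infty\le2$. Hence $\|F\|_\infty\le5$. The argument of $\rho$ in (17) is $s+A^Tz-F/\Lambda$, which is within $1/200$ of $s$ in every component. It is mapped to $s$, so $\xi(r)=(s,u,v)$. Consequently,

$$A^T\nabla f(r)=s+\tfrac\delta2\zeta+(1+1000\delta)A^Tz.$$

Since $A_S^Tz=0$, this vector equals $s$ on $S$. Its other components have modulus less than 1.

Finally, let $x^*$ be supported in $S$ with $x_S^*=(x_o)_S+A_S^+e-s_S$. It has sign vector $s$ and residual $r$, so Lemma 1 proves 3). □

## 8 Conclusions

For a matrix with small enough $\delta_{3k}$, the gap between the two recovery conditions of [1] can be closed for all $k$-sparse vectors by changing the Hessian of least squares by $O(\delta_{3k})$. For Gaussian matrices in the regime of Theorem 3, formula (1) gives the least possible change, including its leading constant and the transition at $kM=1$.

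Under a restricted isometry assumption of higher order, still proportional to $k$, an explicit loss with distortion proportional to that isometry constant also recovers the signs in white Gaussian noise. It suffices that $h$ be a large enough multiple of $\sigma\sqrt{\log m}$ and that the non-zero components be at least $2h$ in modulus. The optimum is then the least-squares fit on the true support, shrunk by $h$, as it would be in an orthonormal basis.

These losses depend on $A$ and $k$, and they need not be sums over the components of the residual. The constants in Theorem 4 are far too large for practical use. We do not know whether a loss computable in polynomial time can attain (1), nor the exact value of $\varepsilon_k(A)$ when $n$ is proportional to $k\log(m/k)$.
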